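# Sharp limits on the local convergence rate of the shifted barrier Newton interior point method without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yabe and Yamashita proved that the Newton interior point method based on the shifted barrier KKT conditions converges q-quadratically under standard assumptions that include strict complementarity. We determine how much of this rate survives when strict complementarity fails. On a problem in three variables, the error of every run converging to the solution is $\exp(-o(2^k))$, whatever the parameters. Hence even r-quadratic convergence is impossible. Conversely, assume linear independence of the active gradients, the strong second order condition and a generic condition on the shift. Then suitable parameters attain any prescribed bound $\exp(-o(2^k))$ from every interior point near the solution. Suppose further that exactly one constraint is weakly active and that the barrier parameter is at least a constant times the $\beta$th power of the KKT residual, $\beta>2$. Then the best r-order that can be guaranteed is exactly $\max_{N\ge1}\min\{2^N,\beta-1\}^{1/(N+1)}$. Without the shift, or without the generic condition, the worst-case rate is at best linear.

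*AMS Mathematics Subject Classification.* 90C30, 90C51, 65K05.

*Key words and phrases.* Primal-dual interior point method, shifted barrier KKT conditions, strict complementarity, lower bound, r-order.

## §1. Introduction

Let $f:\mathbf R^n\to\mathbf R$, $g:\mathbf R^n\to\mathbf R^m$ and $h:\mathbf R^n\to\mathbf R^l$ be of class $C^2$. Our subject is the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0,\quad h(x)\ge0. \tag{1.1}$$

We write $A(x)$ and $B(x)$ for the Jacobian matrices of $g$ and $h$. With multipliers $y,z$ and a slack vector $s$, put $w=(x,y,z,s)$ and $L(w)=f(x)-y^Tg(x)-z^Th(x)$. The shifted barrier KKT conditions are

$$r_2(w;\mu,\sigma,\rho)\equiv\begin{pmatrix}\nabla_xL(w)\\ g(x)+\sigma y\\ h(x)-s+\rho z\\ SZe-\mu e\end{pmatrix}=0,\qquad s>0,\quad z>0, \tag{1.2}$$

where $S=\operatorname{diag}(s)$, $Z=\operatorname{diag}(z)$ and $e=(1,\dots,1)^T$. They describe the stationary points of the quadratic barrier penalty function [4, 13]. The choice $\sigma=\rho=0$ gives the usual, unshifted, barrier KKT conditions, and $r_0(w)=r_2(w;0,0,0)$ is the KKT residual.

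Yabe and Yamashita [12] take one Newton step on (1.2) for each choice of the parameters, damped by the fraction-to-the-boundary rule. They obtain q-quadratic convergence when $\mu_k,\sigma_k,\rho_k=O(\|r_0(w_k)\|^2)$ and the fraction tends to one fast enough. One of their assumptions is strict complementarity. We ask what the same algorithm can achieve without this assumption when its parameters may be chosen freely.

For unshifted Newton steps, the classical results are negative. Following an example of Ye and Anstreicher [14], Monteiro and Wright [9] showed that a class of Newton interior point methods converges at best linearly on degenerate monotone linear complementarity problems. El-Bakry, Tapia and Zhang [3] sharpened the estimate of the linear factor. Fast convergence has been recovered by changing the method:

- Mizuno [7] estimates the optimal partition.
- Sturm [11] and Stoer, Wechs and Mizuno [10] use higher derivatives of the paths. See [8] for a recent higher order method in semidefinite optimization.
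- Heinkenschloss, Ulbrich and Ulbrich [5] modify the Newton system for bound constrained problems.

Here neither the Newton system nor the step size rule is changed. Let $\varepsilon_k=\|w_k-w^*\|$, where $w^*$ is a KKT point with $p\ge1$ weakly active constraints. We consider both unrestricted parameters and parameters that satisfy

$$\mu_k\ge\bar c\,\|r_0(w_k)\|^\beta\quad\text{for some }\bar c>0\text{ and all }k. \tag{1.3}$$

For $\beta\ge2$ define

$$\theta_p(\beta)=\max_{N=1,2,\dots}\ \min\{2^N,\beta-1\}^{1/(N+p)}.$$

Thus $\theta_1(\beta)=\sqrt{\beta-1}$ for $2\le\beta\le3$, $\theta_1(5)=4^{1/3}$, and $\theta_p(\beta)\to2$ as $\beta\to\infty$.

Theorem 1 gives a problem on which every run converging to $w^*$ satisfies $2^{-k}\log(1/\varepsilon_k)\to0$. Under (1.3) its r-order is at most $\theta_1(\beta)$. Convergence is at best linear if $\beta=2$ or if the shift is removed.

Theorem 2 gives the converse under linear independence, the strong second order condition and a generic condition (B4). Every bound $\varepsilon_k\le\exp(-o(2^k))$ is attainable, and under (1.3) with $\beta>2$ so is the r-order $\theta_p(\beta)$. The two theorems match for all $p$ when the parameters are unrestricted, and for $p=1$ under (1.3).

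The shift was motivated in [12] by rank deficiency. Our results show that it also separates r-order two from linear convergence on a problem whose constraint gradients are independent. We know of no earlier result of either kind for this algorithm.

Removing degeneracy by perturbing the right-hand side is an old idea [2]. Cartis and Yan [1] use perturbed constraints in interior point methods to predict active sets. The additional device in our construction is to *increase* the shift from time to time. The step size rule then cuts the Newton step, and the blocking variable is one that has to be made small. The lower bound shows that steps with little progress, such as these, cannot be avoided.

Section 2 recalls the algorithm, and Section 3 contains the assumptions and three lemmas. The lower bounds are proved in Section 4 and the attainable rates in Section 5. Section 6 discusses the scope of the results.

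A point $w$ is called interior if $s>0$ and $z>0$. All vector norms are Euclidean, and matrix norms are the induced ones.

## §2. Algorithm of the Newton interior point method

The following is the method of [12] with the exact Hessian matrix.

**Algorithm IP.** Start from an interior point $w_0$. For $k=0,1,2,\dots$:

1. Select $\mu_k,\sigma_k,\rho_k>0$ and $\gamma_k\in(0,1)$.
2. Find $\Delta w_k$ from $r_2'(w_k;\mu_k,\sigma_k,\rho_k)\Delta w_k=-r_2(w_k;\mu_k,\sigma_k,\rho_k)$.
3. Let $\bar\alpha_k=\sup\{\alpha\mid s_k+\alpha\Delta s_k\ge0,\ z_k+\alpha\Delta z_k\ge0\}\in(0,\infty]$ and $\alpha_k=\min\{1,\gamma_k\bar\alpha_k\}$.
4. Set $w_{k+1}=w_k+\alpha_k\Delta w_k$.

When a single iteration is discussed, we drop $k$ and write

$$\hat w=w+\Delta w,\qquad w_+=(1-\alpha)w+\alpha\hat w.$$

If $(u_i,v_i)$ is the pair $(s_i,z_i)$ in either order, the last block of the Newton equation can be written in the two forms

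$$\frac{\Delta v_i}{v_i}=-\frac{\hat u_i}{u_i}+\frac{\mu}{u_iv_i},\qquad \hat v_i=v_i\Big(1-\frac{\hat u_i}{u_i}\Big)+\frac{\mu}{u_i}. \tag{2.1}$$

The r-order of a sequence converging to $w^*$ is $\liminf_k(\log(1/\varepsilon_k))^{1/k}$. Convergence is r-quadratic if $\liminf_k2^{-k}\log(1/\varepsilon_k)>0$. This property follows from q-quadratic convergence and implies r-order at least two.

## §3. Basic properties

Let $w^*$ be a KKT point, that is, $r_0(w^*)=0$, $s^*\ge0$ and $z^*\ge0$. Put

$$I_+=\{i\mid z_i^*>0\},\qquad I_0=\{i\mid s_i^*=z_i^*=0\},\qquad p=|I_0|,\qquad H=\nabla_x^2L(w^*).$$

We use the following conditions.

**(B1)** The second derivatives of $f,g,h$ are Lipschitz continuous near $x^*$.

**(B2)** The gradients at $x^*$ of $g_1,\dots,g_m$ and of $h_i$, $i\in I_+\cup I_0$, are linearly independent.

**(B3)** $\xi^TH\xi>0$ whenever $\xi\ne0$, $A(x^*)\xi=0$ and $\nabla h_i(x^*)^T\xi=0$ for all $i\in I_+$.

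Under (B2) and (B3), the quadratic program

$$\begin{array}{ll}\text{minimize}&\tfrac12\xi^TH\xi\\ \text{subject to}&A(x^*)\xi=-y^*,\\ &\nabla h_i(x^*)^T\xi=-z_i^*\ \ (i\in I_+),\qquad \nabla h_i(x^*)^T\xi\ge0\ \ (i\in I_0)\end{array} \tag{3.1}$$

is feasible, and its objective is strongly convex on the affine set defined by its equations. It therefore has a unique solution $d_x$ with unique multipliers $d_y$ and $(d_z)_i$, $i\in I_+\cup I_0$. Set the other components of $d_z$ to zero, and put $d_s=B(x^*)d_x+z^*$ and $d=(d_x,d_y,d_z,d_s)$. Problem (3.1) is the usual sensitivity problem [6] for the shift $\sigma=\rho=t$. Our last condition says that this shift removes the degeneracy to first order.

**(B4)** $(d_s)_i+(d_z)_i>0$ for all $i\in I_0$.

If $p=0$, then (B4) is void and (B3) is the second order condition of [12]. Proposition 1 below states in what sense (B4) is generic. In the rest of this section we assume (B1)–(B4) and $p\ge1$.

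Let $F(w,t)$ consist of the first three blocks of $r_2(w;\mu,t,t)$, and let $F'$ be its derivative with respect to $w$. The optimality conditions of (3.1) give $F'(w^*,0)d+(0,y^*,z^*)=0$. Hence

$$F(w^*+td,t)=O(t^2). \tag{3.2}$$

For an interior point $w$, let $\tilde J(w,t)$ be the matrix $r_2'(w;\mu,t,t)$ with the $i$th row of its last block divided by $s_i+z_i$. It does not depend on $\mu$. The first lemma is a standard consequence of (B2) and (B3).

**Lemma 1.** *There are $\zeta>0$ and an open ball $U$ centered at $w^*$ such that $\tilde J(w,t)$ is nonsingular and $\|\tilde J(w,t)^{-1}\|\le\zeta$ for all interior $w\in U$ and all sufficiently small $t\ge0$.*

*Proof.* The matrices are bounded, so it suffices to show that each of their limits as $(w,t)\to(w^*,0)$ is nonsingular. A null vector $(\xi_x,\xi_y,\xi_z,\xi_s)$ of such a limit satisfies

$$H\xi_x=A(x^*)^T\xi_y+B(x^*)^T\xi_z,\qquad A(x^*)\xi_x=0,\qquad B(x^*)\xi_x=\xi_s,$$

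and $\pi_i(\xi_z)_i+(1-\pi_i)(\xi_s)_i=0$ for some $\pi_i\in[0,1]$. Here $\pi_i=0$ for $i\in I_+$, and $\pi_i=1$ if $s_i^*>0$.

It follows that $(\xi_s)_i=0$ on $I_+$ and $\xi_x^TH\xi_x=\xi_z^T\xi_s\le0$. By (B3), $\xi_x=0$, and so $\xi_s=0$. Since $(\xi_z)_i=0$ when $s_i^*>0$, condition (B2) gives $\xi_y=0$ and $\xi_z=0$. □

For small $t>0$, exactly one of $s_i,z_i$ is positive at $w^*+td$ and the other is zero. We denote the first coordinate by $u_i$ and the second by $v_i$. For $i\in I_0$, let $c_i>0$ be the $u_i$-coordinate of $d$, and let $c=\min\{1,\min_{i\in I_0}c_i\}$. Define

$$\mathcal N(\tau,\delta)=\{w\text{ interior}\mid\|w-w^*-\tau d\|\le\delta\tau\},\qquad V(w)=\max_{i\in I_0}v_i.$$

If $w\in\mathcal N(\tau,\delta)$ with $\delta\le c/2$ and $\tau$ small, then

$$\begin{gathered}v_i\le\delta\tau\ \ \text{for all }i,\qquad u_i\ge u_i^*/2>0\ \ \text{for }i\notin I_0,\\ |u_i-c_i\tau|\le\delta\tau\ \ \text{and}\ \ u_i\ge c\tau/2\ \ \text{for }i\in I_0.\end{gathered} \tag{3.3}$$

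**Lemma 2.** *Fix an integer $P\ge1$. There is $C_1\ge1$ such that the following holds for all sufficiently small $\tau>0$. If $w\in\mathcal N(\tau,c/2)$, $\mu>0$ and $\sigma=\rho=T\in(0,2^P\tau]$, then*

$$\|\hat w-w^*-Td\|\le C_1\big(\tau^2+\mu/\tau+V(w)\big).$$

*Proof.* Put $\bar w=w^*+Td$, so that $\|\bar w-w\|=O(\tau)$. With $J=r_2'(w;\mu,T,T)$ we have

$$J(\hat w-\bar w)=-r_2(w;\mu,T,T)-J(\bar w-w).$$

By (B1) and (3.2), the first three blocks on the right equal $-F(\bar w,T)+O(\tau^2)=O(\tau^2)$. Since $\bar v_i=0$, the $i$th entry of the last block is $\mu-v_i(\bar u_i-u_i)$. By (3.3), this entry divided by $u_i+v_i$ is $O(\mu/\tau+V(w))$ for $i\in I_0$, and $O(\mu+\tau^2)$ otherwise. Now apply Lemma 1. □

The next lemma shows that the sets $\mathcal N$ can be reached from every interior point near $w^*$.

**Lemma 3.** *There are a neighborhood $U_0$ of $w^*$ and constants $C_2,\bar t>0$ with the following property. For each interior $w_0\in U_0$ and each $t\in(0,\bar t\,]$, finitely many iterations of Algorithm IP with suitable parameters lead from $w_0$ to a point of $\mathcal N(t,C_2t)$.*

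*Proof.* Fix $\sigma=\rho=t$ and $0<\mu<\min\{t^4,\min_i(s_0)_i(z_0)_i\}$, and write $r(w)=r_2(w;\mu,t,t)$. On the set of interior points in $U$, consider the differential equation

$$\frac{dw}{d\omega}=-r'(w)^{-1}r(w),\qquad w(0)=w_0.$$

Its right-hand side is locally Lipschitz continuous, and its solution satisfies $r(w(\omega))=\exp(-\omega)r(w_0)$. Along the solution we therefore have $s_iz_i>\mu$ and

$$\frac{s_iz_i-\mu}{s_i+z_i}\le\tfrac12\sqrt{s_iz_i-\mu}\le\tfrac12\exp(-\omega/2)\sqrt{(s_0)_i(z_0)_i}.$$

By Lemma 1, the length of the trajectory is at most $\zeta\big(\|F(w_0,t)\|+\sqrt{s_0^Tz_0}\,\big)$.

Let $R>0$ be so small that the closed ball of radius $2R$ about $w^*$ lies in $U$. If $U_0$ and $\bar t$ are small, the trajectory and the point $\bar w=w^*+td$ stay within distance $R$ of $w^*$. Because $s_iz_i>\mu$, the trajectory stays in a compact set of interior points, and so it exists for all $\omega\ge0$.

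Choose $\Omega>0$ with $\|r(w(\Omega))\|<\mu$. Euler's method with $M$ steps of size $\Omega/M$ converges uniformly to the trajectory on $[0,\Omega]$. For large $M$, all Euler points satisfy $s_iz_i>\mu$. At these points $\Delta s_i/s_i+\Delta z_i/z_i<0$, so $\bar\alpha$ is finite. By compactness, $\bar\alpha$ is also bounded away from zero. Thus for large $M$ the choice $\gamma=\Omega/(M\bar\alpha)$ lies in $(0,1)$ and gives $\alpha=\Omega/M$. The Euler points are then iterates of Algorithm IP, and the last one satisfies $\|r(w)\|\le\mu$ and $\|w-w^*\|\le2R$.

The midpoint $w'=(w+\bar w)/2$ is an interior point in $U$. The first three blocks of $r'(w')(w-\bar w)$ are

$$F(w,t)-F(\bar w,t)+O(\|w-\bar w\|^2)=O(t^2+\|w-\bar w\|^2).$$

The entries of the last block are exactly $s_iz_i-\bar s_i\bar z_i=s_iz_i\le2\mu$. After division by $s_i'+z_i'\ge\sqrt{s_iz_i}$, they are at most $\sqrt{2\mu}\le\sqrt2\,t^2$. Lemma 1 now gives $\|w-\bar w\|=O(t^2+\|w-\bar w\|^2)$, with a constant independent of $R$. Since $\|w-\bar w\|\le3R$, a sufficiently small $R$ yields $\|w-\bar w\|\le C_2t^2$. □

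## §4. Lower bounds for the Newton interior point method

Our example is

$$\begin{array}{ll}\text{minimize}&\tfrac12x_1^2+\tfrac13x_1^3-x_1x_2+x_2^2-x_2+x_3\\ \text{subject to}&x_2=0,\quad x_1\ge0,\quad x_3\ge0.\end{array} \tag{4.1}$$

The objective is convex on $\{x_1\ge-1/4\}$. The solution is $x^*=0$, with $y^*=-1$, $z^*=(0,1)$ and $s^*=(0,0)$. Conditions (B1)–(B3) hold with $I_0=\{1\}$. The solution of (3.1) is $d_x=(1,1,-1)$, so (B4) holds as well.

**Theorem 1.** *Let $\{w_k\}$ be any sequence that is generated by Algorithm IP for (4.1) and converges to $w^*$. The parameters are arbitrary, and $\sigma_k=0$ and $\rho_k=0$ are also allowed.*

(a) *We have $\lim_k2^{-k}\log(1/\varepsilon_k)=0$. In particular, convergence is not r-quadratic.*

(b) *If (1.3) holds with $\beta\ge2$, then $\limsup_k(\log(1/\varepsilon_k))^{1/k}\le\theta_1(\beta)$. If it holds with $\beta=2$, then $\liminf_k\varepsilon_k^{1/k}>0$.*

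(c) *If $\sigma_k=0$ for all $k$, then $\liminf_k\varepsilon_k^{1/k}\ge1/2$.*

*Proof.* Write $a$, $u$, $v$ for the scalar coordinates $x_1$, $s_1$, $z_1$. All statements below concern sufficiently large $k$. In particular $|a|\le1/8$.

The Newton equation contains

$$(1+2a)\hat a=a^2+\hat x_2+\hat v,\qquad \hat y=-1-\hat a+2\hat x_2,\qquad \hat x_2+\sigma\hat y=0.$$

Hence $\hat x_2=\kappa(1+\hat a)$, where $\kappa=\sigma/(1+2\sigma)\in[0,1/2)$. With $D=1+2a-\kappa\in(0,2)$, we obtain

$$D\hat a=a^2+\kappa+\hat v,\qquad \hat u=\hat a+\rho\hat v,\qquad u\hat v+v\hat u=uv+\mu. \tag{4.2}$$

Consequently each step is of one of two types:

$$\begin{array}{lll}\text{(I)}&\hat v\le0,&\hat a\ge\hat u>u;\\ \text{(II)}&\hat v>0,&\hat u\ge\hat a\ge(a^2+\hat v)/2.\end{array}$$

The Newton equation also gives $\hat z_2=1$ and $\hat s_2-\hat x_3=\rho$. Therefore

$$\alpha\rho=(s_2-x_3)_+-(1-\alpha)(s_2-x_3)\to0, \tag{4.3}$$

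where the subscript $+$ again refers to the next iterate. If $\alpha>1/2$, then $\rho\le1$ by (4.3). Since $\hat v\le2\hat a$ in both types, it follows that

$$\hat u\le3\hat a\quad\text{if the step is of type (I) or if }\alpha>1/2. \tag{4.4}$$

Both types have $\hat a>0$ and $\hat u>0$. Thus either $a_k\le0$ for all large $k$, or $a_k>0$ for all large $k$.

*The case $a_k\le0$.* Here $\alpha<1$, $|a_+|=(1-\alpha)|a|-\alpha\hat a$ and $u_+\ge(1-\alpha)u$. Hence

$$0\le\frac{|a_+|}{u_+}\le\frac{|a|}{u}-\frac{\alpha\hat a}{u}.$$

Summation over $k$ shows that $\alpha\hat a/u\to0$. By (2.1), $v_+\ge v(1-\alpha\hat u/u)$, so $v_+\ge v/2$ for the steps covered by (4.4). The remaining steps have $\hat v>0$ and $\alpha\le1/2$, and again $v_+\ge v/2$. Since $\varepsilon_k\ge v_k$, we get $\liminf\varepsilon_k^{1/k}\ge1/2$, which implies (a), (b) and (c).

*The case $a_k>0$.* Put $\phi=\min\{a,u\}$ and $\ell_k=\log(2/\phi_k)$. Then $\ell_k\ge\log(1/\varepsilon_k)\to\infty$. A step of type (I) has $\phi_+\ge\phi$. A step of type (II) has

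$$\phi_+\ge(1-\alpha)\phi+\alpha\hat a\ge\phi^2/2. \tag{4.5}$$

So for every step

$$\ell_{k+1}\le2\ell_k. \tag{4.6}$$

Call a step *fast* if $\phi_+<\phi/32$, and *slow* otherwise. A fast step is of type (II), and (4.5) gives $\alpha>1/2$ and $\hat a\le2\phi_+$. Hence $\hat v\le4\phi_+$ and, by (4.4), $\hat u\le6\phi_+<u/4$. Now (2.1) gives $\hat v\ge\frac34v+\mu/u$. Every fast step therefore satisfies

$$v\le6\phi_+<\frac u4,\qquad \frac v2+\frac{\mu}{2u}\le v_+\le6\phi_+. \tag{4.7}$$

*Proof of (a).* Suppose that all steps from some point on are fast. Then $\phi_k=O(32^{-k})$, while (4.7) gives $6\phi_k\ge v_k\ge\text{const}\cdot2^{-k}$ with a positive constant. This is a contradiction, so there are infinitely many slow steps.

The sequence $2^{-k}\ell_k$ is nonincreasing by (4.6). At a slow step $\ell_{k+1}\le\ell_k+\log32\le\frac32\ell_k$, so the sequence is multiplied by at most $3/4$. Hence it tends to zero.

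*Proof of (b).* In the identity

$$u=(a+a^2-x_2-v)+(x_2)-(a-u)+v-a^2,$$

the three expressions in parentheses are components of $r_0(w)$. At a fast step $v<u/4$, so $u\le\sqrt3\|r_0(w)\|+u/4$ and $\|r_0(w)\|\ge u/3$. By (1.3) and (4.7), there is a constant $c'>0$ such that $v_+\ge c'\phi^{\beta-1}$ at every fast step. If the steps $k,\dots,k+N-1$ are fast and $N\ge1$, then (4.7) gives

$$6\phi_{k+N}\ge v_{k+N}\ge2^{1-N}c'\phi_k^{\beta-1}. \tag{4.8}$$

For $\beta=2$, the case $N=1$ shows that $\phi_+\ge\min\{1/32,c'/6\}\phi$ at every step. This proves the second assertion.

Now let $\theta=\theta_1(\beta)\ge1$ and fix $\theta'>\theta$. By (4.6) and (4.8), there is a constant $C$ such that any $N\ge0$ consecutive fast steps starting at $k$ satisfy

$$\ell_{k+N}+\log32\le\min\{2^N,\beta-1\}\,\ell_k+C(N+1).$$

For large $k$ we have $C\le(\theta'-\theta)\ell_k$, and so

$$\ell_{k+N}+\log32\le\big(\theta^{N+1}+(N+1)(\theta'-\theta)\big)\ell_k\le(\theta')^{N+1}\ell_k. \tag{4.9}$$

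If step $k+N$ is slow, the left-hand side is an upper bound for $\ell_{k+N+1}$. Divide the iterations into blocks, each consisting of $N\ge0$ fast steps followed by one slow step. Applying (4.9) to the complete blocks and to the last, incomplete, block gives $\ell_k=O((\theta')^k)$. Since $\theta'>\theta$ was arbitrary, (b) follows.

*Proof of (c).* Here $\kappa=0$ and $D=1+2a\to1$. A step of type (I) has $\hat a\le a^2<a$ and $\hat u>u$, so it increases $u/a$. A step of type (II) has $u_+/a_+\ge\min\{u/a,1\}$. Hence $a=O(u)$ and $a^2=o(u)$. Elimination of $\hat a$ and $\hat u$ from (4.2) gives

$$(u+v/D+\rho v)\hat v=uv+\mu-va^2/D\ge(1-o(1))uv.$$

Thus $\hat v>0$ and $\hat u\ge\hat v/D$. If $\alpha\le1/2$, then $u_+\ge u/2$ and $v_+\ge v/2$. Along the steps with $\alpha>1/2$ we have $\rho\to0$ by (4.3), and so

$$\min\{\hat u,\hat v\}\ge(1-o(1))\frac{uv}{u+v}\ge\big(\tfrac12-o(1)\big)\min\{u,v\}.$$

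In both cases $\min\{u_+,v_+\}\ge(\frac12-o(1))\min\{u,v\}$, which proves (c). □

The proof uses no property of the step size except that $0<\alpha_k\le1$ and that the iterates are interior. The theorem therefore remains true with any line search. It also holds for the direct sum of $p$ copies of (4.1).

Deleting $x_2$ and the equality constraint from (4.1) leaves the problem

$$\text{minimize }\tfrac12x_1^2+\tfrac13x_1^3+x_3\quad\text{subject to}\quad x_1\ge0,\quad x_3\ge0.$$

This problem satisfies (B1)–(B3) but not (B4). For all parameters, its iterates satisfy (4.2) with $\kappa=0$, and every run converging to its solution satisfies (4.3). By the proof above, every such run has $\liminf\varepsilon_k^{1/k}\ge1/2$. Hence (B4) cannot be omitted from Theorem 2 below.

## §5. Attainable rates of the Newton interior point method

We group the iterations into cycles. Fix an integer $P\ge p$ (for instance $P=l$), an exponent $q\in(1,2]$ and a number $\lambda>1$, and put $\Lambda=\lambda^{2P+2}$.

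**Cycle with initial level $t\in(0,1)$ and length $N\ge1$.** Put $b=q^N$ and $t_0=t$.

*Raising steps.* For $j=1,\dots,P$, perform an iteration of Algorithm IP with

$$\sigma=\rho=2^jt,\qquad\mu=\lambda^{2j}t^{b+1},\qquad\gamma=1-t^{b-1}.$$

*Lowering steps.* For $j=1,\dots,N$, put $t_j=\Lambda t_{j-1}^q$ and perform an iteration with

$$\sigma=\rho=t_j,\qquad\mu=t_{j-1}^{b+1},\qquad\gamma=1-t_{j-1}.$$

The next cycle has initial level $t_N$. These parameters are fixed in advance and do not use $I_0$ or $d$.

Assume (B1)–(B4) and $p\ge1$. With $C_1$ from Lemma 2, set

$$\delta=\frac{c}{20(6C_1)^P},\qquad\delta_j=(3C_1)^j\delta,\qquad\text{so that}\quad\delta_P=\frac{c}{20\cdot2^P}.$$

In the next two lemmas, $\lambda$ is first chosen sufficiently large and $t$ is then chosen sufficiently small. Neither threshold depends on $N$. The constants in $O(\cdot)$ depend only on the problem and on $P$.

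**Lemma 4.** *If a cycle starts in $\mathcal N(t,\delta)$, then its $j$th raising step ends in $\mathcal N(\tau,\delta_j)$ for some $\tau\in[t,2^jt]$. After the last raising step, $V(w)\le\lambda^{2P+1}t^b$.*

*Proof.* Suppose that before step $j$ we have $w\in\mathcal N(\tau,\delta_{j-1})$ with $t\le\tau\le2^{j-1}t$. Then $T=2^jt$ lies in $[2\tau,2^P\tau]$. For small $t$,

$$\tau^2\le\delta\tau,\qquad\mu/\tau\le\lambda^{2P}t^{q-1}\tau\le\delta\tau,\qquad V(w)\le\delta_{j-1}\tau.$$

Lemma 2 gives

$$\|\hat w-w^*-Td\|\le\delta_j\tau. \tag{5.1}$$

Hence $w_+\in\mathcal N((1-\alpha)\tau+\alpha T,\delta_j)$, whatever the step size. The first assertion follows by induction.

By (3.3), (5.1) and $\delta_j\le c/20$,

$$\tfrac74\le\hat u_i/u_i\le2^{P+1}\qquad(i\in I_0). \tag{5.2}$$

For $i\notin I_0$ we have $\Delta u_i/u_i=O(t)$, so (2.1) gives

$$\Delta u_i/u_i\ge-\tfrac54,\qquad\Delta v_i/v_i\ge-\tfrac54\qquad(i\notin I_0). \tag{5.3}$$

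Let $E_0=\emptyset$, and let $E_j$ be the set of $i\in I_0$ such that $v_i\le\lambda^{2j+1}t^b$ after step $j$. We prove by induction that $|E_j|\ge\min\{j,p\}$.

Call $i\in I_0$ *small* at step $j$ if $u_iv_i\le4\mu$. By (2.1) and (5.2), $\hat v_i\le\mu/u_i$ for all $i\in I_0$. A small index therefore satisfies

$$(v_i)_+\le4\mu/u_i\le(8/c)\lambda^{2j}t^b\le\lambda^{2j+1}t^b,$$

and so belongs to $E_j$.

If $i\in E_{j-1}$, then for large $\lambda$

$$u_iv_i\le(c_i+1)2^P\lambda^{2j-1}t^{b+1}\le2^{-P-1}\mu.$$

Such an index is small, so $E_{j-1}\subset E_j$. By (2.1) and (5.2), it also has $\Delta v_i\ge0$.

If all indices of $I_0$ are small, then $E_j=I_0$. Otherwise some $i\in I_0$ has

$$\Delta v_i/v_i<-\tfrac74+\tfrac14=-\tfrac32,$$

so $\bar\alpha<2/3$ and $\alpha=\gamma\bar\alpha$. By (5.2), (5.3) and the previous paragraph, any coordinate that determines $\bar\alpha$ is some $v_{i'}$ with $i'\in I_0\setminus E_{j-1}$. For this coordinate,

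$$(v_{i'})_+=(1-\gamma)v_{i'}\le t^{b-1}\delta_P\tau\le t^b.$$

Hence $i'\in E_j$ and $|E_j|>|E_{j-1}|$. This completes the induction. Since $P\ge p$, we obtain $E_P=I_0$. □

**Lemma 5.** *If a cycle starts in $\mathcal N(t,\delta)$, then its $j$th lowering step ends in $\mathcal N(t_j,\delta)$, for $j=1,\dots,N$.*

*Proof.* Take $t$ so small that $\Lambda t^{q-1}\le1/4$. Then

$$t_j\le t_{j-1}/4,\qquad t_j\ge\Lambda t_{j-1}^2,\qquad t_j\ge\Lambda t^{q^j}\ge\Lambda t^b. \tag{5.4}$$

The induction hypothesis is that, before step $j$, we have $w\in\mathcal N(\tau,\delta_P)$ for some $\tau\in[t_{j-1},2^Pt_{j-1}]$, and

$$V(w)\le\lambda^{2P+1}t^b+\frac2c\sum_{i=0}^{j-2}t_i^b. \tag{5.5}$$

For $j=1$ this is Lemma 4.

The sum in (5.5) is at most $2t^b$, so $V(w)\le2\lambda^{2P+1}t^b$ for large $\lambda$. By (5.4),

$$\tau^2+\mu/\tau+V(w)\le(4^P+3)\,t_j/\lambda.$$

For large $\lambda$, Lemma 2 gives

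$$\|\hat w-w^*-t_jd\|\le\delta t_j/2. \tag{5.6}$$

Let $i\in I_0$. From (3.3), (5.6) and $t_j\le\tau/4$ we get $0<\hat u_i<u_i$. Then (2.1) yields

$$0<\hat v_i\le v_i+\mu/u_i\le v_i+(2/c)t_{j-1}^b.$$

This proves (5.5) for the next step. It also shows that the coordinates with $i\in I_0$ remain positive along the full step.

For $i\notin I_0$, we have $\Delta u_i/u_i=O(\tau)$ and $\Delta v_i/v_i\ge-1-O(\tau)$. Hence $\bar\alpha\ge1-O(\tau)$. Since $1-\gamma\le\tau$, it follows that $1-\alpha=O(\tau)$. Therefore

$$\|w_+-\hat w\|=(1-\alpha)\|\Delta w\|=O(\tau^2)=O(t_j/\Lambda).$$

This is at most $\delta t_j/2$ for large $\lambda$. Together with (5.6), it gives $w_+\in\mathcal N(t_j,\delta)$ and completes the induction. □

**Theorem 2.** *Suppose that (B1)–(B4) hold and $p\ge1$. There is a neighborhood $U_0$ of $w^*$ such that the following hold for every interior $w_0\in U_0$.*

(a) *For every positive sequence $\eta_k\to0$, the parameters of Algorithm IP can be chosen so that $w_k\to w^*$ and*

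$$\varepsilon_k\le\exp(-\eta_k2^k)\quad\text{for all sufficiently large }k.$$

*In particular, r-order at least two is attainable.*

(b) *For every $\beta>2$, the parameters can be chosen so that (1.3) holds and $w_k\to w^*$ with r-order at least $\theta_p(\beta)$.*

*Proof.* Take $U_0$ from Lemma 3, and let $P=p$. Given $q$, fix $\lambda$ as in Lemmas 4 and 5 and put $\Gamma=\Lambda^{1/(q-1)}$. Choose a first level $t$ that is small enough for Lemmas 3–5 and satisfies $C_2t\le\delta$ and $\Gamma t\le\exp(-1)$.

By Lemma 3, we reach a point $w_{k_1}\in\mathcal N(t,\delta)$. By Lemmas 4 and 5, we may then perform cycles of arbitrary lengths one after another.

For $k\ge k_1$, let $\nu(k)$ be the number of lowering steps made before $w_k$ is reached. Let $t(k)$ be the level produced by the last of them, or the first level if there is none. The two lemmas give $\varepsilon_k=O(t(k))$. Each lowering step raises $\Gamma t(k)$ to the power $q$, so

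$$\varepsilon_k=O(t(k))=O\big(\exp(-q^{\nu(k)})\big). \tag{5.7}$$

(a) Take $q=2$. By enlarging $\eta_k$ we may assume that $\eta_k\ge1/(k+1)$. Let the $j$th cycle start at iteration $k_j$. Choose the lengths so large that, for each $j\ge2$, we have $\eta_k\le4^{-pj}$ for all $k\ge k_j$.

If $k_j\le k<k_{j+1}$ and $j\ge2$, then $\nu(k)\ge k-k_1-pj$, and hence

$$2^{\nu(k)}\ge2^{-k_1}\sqrt{\eta_k}\,2^k.$$

For large $k$ the right-hand side is at least $2\eta_k2^k$. Since $\eta_k2^k\to\infty$, the bound follows from (5.7). The choice $\eta_k=1/(k+1)$ gives r-order at least two.

(b) Let $N$ attain the maximum in the definition of $\theta_p(\beta)$, and use cycles of length $N$ with $q=\min\{2,(\beta-1)^{1/N}\}$. Then $b+1\le\beta$, and every iteration $k\ge k_1$ has

$$\mu_k\ge t(k)^{b+1}\ge t(k)^\beta,\qquad\|r_0(w_k)\|=O(\varepsilon_k)=O(t(k)).$$

Thus (1.3) holds, since the first $k_1$ iterations affect only the constant. Finally, $\nu(k)-kN/(N+p)$ is bounded. By (5.7), the r-order is at least $q^{N/(N+p)}=\theta_p(\beta)$. □

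We now combine the two theorems. Let $\mathcal C_p$ be the class of problems with a KKT point $w^*$ that satisfies (B1)–(B4) and has $p\ge1$ weakly active constraints. Say that a rate *can be guaranteed* on $\mathcal C_p$ if, for each such problem and each interior $w_0$ sufficiently near $w^*$, some choice of parameters gives convergence to $w^*$ at that rate. Theorem 2, together with Theorem 1 for $p$ copies of (4.1), gives the following.

**Corollary 1.** *For a positive sequence $\{\eta_k\}$, the eventual bound $\varepsilon_k\le\exp(-\eta_k2^k)$ can be guaranteed on $\mathcal C_p$ if and only if $\eta_k\to0$. Under (1.3) with $\beta>2$, the supremum of the r-orders that can be guaranteed lies between $\theta_p(\beta)$ and $\theta_1(\beta)$. For $p=1$ it equals $\theta_1(\beta)$ and is attained.*

Finally, (B4) can always be arranged by adding one variable. For a positive vector $a\in\mathbf R^l$, consider the following problem, which is equivalent to (1.1):

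$$\begin{array}{ll}\text{minimize}&f(x)-x_{n+1}\\ \text{subject to}&g(x)=0,\quad x_{n+1}=0,\quad h(x)+x_{n+1}a\ge0.\end{array} \tag{5.8}$$

**Proposition 1.** *Suppose that (1.1) satisfies (B1)–(B3) at $w^*$. Then, for almost every $a>0$, problem (5.8) satisfies (B1)–(B4) at the corresponding KKT point, with the same set $I_0$.*

*Proof.* The new equality has multiplier $-\chi$, where $\chi=1+a^Tz^*>0$. The other multipliers and the slacks are unchanged, and (B1)–(B3) carry over directly.

In the quadratic program (3.1) for (5.8), the new equality gives $\xi_{n+1}=\chi$. After this variable is eliminated, the only change from (3.1) is that the right-hand side of the constraint for $h_i$ is decreased by $\chi a_i$.

Suppose that (B4) fails at $i\in I_0$. The multiplier of the $i$th constraint is then zero, so the solution equals the unique solution $\xi^{(i)}$ of the program without this constraint. Since $z_i^*=0$, neither $\chi$ nor $\xi^{(i)}$ depends on $a_i$. The constraint is also active, so $a_i=-\nabla h_i(x^*)^T\xi^{(i)}/\chi$. Thus $a_i$ is determined by the other components of $a$. The set of such $a$ is semialgebraic, hence measurable, and has measure zero by Fubini's theorem. Taking the union over $i\in I_0$ completes the proof. □

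## §6. Concluding remarks

The quadratic convergence theorem of [12] does not extend to all problems with weakly active constraints under any choice of parameters, even if only r-quadratic convergence is required. Under (B1)–(B4), however, every bound $\exp(-o(2^k))$ remains attainable. On (4.1) the shift is essential for this, because the unshifted method is at best linear.

Theorem 2 concerns asymptotic rates in exact arithmetic. The thresholds for $\lambda$ and the first level depend on the problem, and we give no bound on the number of preliminary iterations in Lemma 3. Long cycles also use very small values of $\mu$ and $1-\gamma$. For $\mu$ this is unavoidable, since by Theorem 1(b) r-order two on (4.1) is incompatible with (1.3) for every finite $\beta$.

For $p\ge2$ and finite $\beta>2$, we have not closed the gap between $\theta_p(\beta)$ and $\theta_1(\beta)$. The lower bounds are proved for exact Hessian matrices and a common step size. They do not cover the quasi-Newton method or the separate primal and dual step sizes also considered in [12].
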